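# Near-Global $\ell_0$ Minimization for Polynomial Models and Fixed-Rank Robust Tensor PCA via Support Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust principal component analysis with an $\ell_0$ penalty fits a low-rank model and pays a fixed price for every entry that it discards. We study the global solution of this problem on arbitrary rational data, with no amplitude bound on the sparse component. Suppose the entries of the model are polynomials of degree $\nu$ in $N$ unconstrained real parameters. We give a randomized algorithm that comes within a factor $1+\varepsilon$ of the optimal value, up to an exponentially small additive term, in time $(\nu/\varepsilon)^{O(N)}$ times a polynomial in the input length. Under the randomized Exponential Time Hypothesis, the exponent cannot be reduced to $o(N)$. We deduce a randomized polynomial-time approximation scheme, with the same additive term, for robust PCA of tensors of any fixed order and any fixed CP, Tucker, or tensor-train rank. The output obeys the rank constraint exactly, and no incoherence is assumed. The main tool is a short random list of supports that reproduces randomized hard thresholding at every parameter value, including an unknown near-optimal one.

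## 1. Introduction

Many data arrays are close to a low-rank array except in a few grossly wrong entries. Robust principal component analysis (RPCA) writes the observation $D$ as a low-rank part $Z$, a sparse part $S$, and a small remainder. For matrices, Principal Component Pursuit [7] and nonconvex alternating projections [20] recover the two parts when $Z$ is incoherent and the support of $S$ is well spread. There are analogous methods for tensors [1, 17].

Lyu et al. [18] recently argued for working directly with the $\ell_0$ penalty, which does not shrink the detected errors. They alternate hard thresholding with a truncated SVD. Under regularity conditions, they prove block optimality and local linear convergence. They give no global guarantee, on account of nonconvexity, and they propose tensors as a direction for further work. This leads to the problem

$$
\inf_{Z\in\mathcal M,\ S}\ \tfrac12\|D-Z-S\|_F^2+\lambda\|S\|_0, \tag{1.1}
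$$

where $\mathcal M$ is a set of low-rank matrices or tensors. The model in [18] also has a box constraint $\|S\|_\infty\le\xi$, which is made inactive in its main experiments. We omit the box throughout. Our question is whether (1.1) can be solved almost to global optimality for every $D$.

Approximation schemes are known for several related matrix problems. Minimizing the number of changed entries is NP-hard already at rank one [16], but Cohen-Addad et al. [11] gave a $(1+\varepsilon)$-approximation at rank $p$ in time $n^{2^{\operatorname{poly}(p/\varepsilon)}}$. Ban et al. [4] treated entrywise $\ell_q$ error for $0<q<2$, and Anderson et al. [2] treated even $q>2$. Both assume polynomially bounded integer entries. For tensors, Song et al. [25] obtained $(1+\varepsilon)$-approximations in the Frobenius norm.

All these losses are homogeneous. In contrast, eliminating $S$ from (1.1) leaves the truncated loss $\min\{t^2/2,\lambda\}$, which must distinguish noise from outliers. Column selection handles matrix losses of this kind [26], but with a larger rank and a larger approximation factor.

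The truncated loss also occurs well beyond low-rank models. Its general form is

$$
\inf_{x\in\mathbb R^N}F(x),\qquad F(x):=\sum_{e=1}^m\min\{\alpha_e f_e(x)^2,\ \beta_e\}, \tag{1.2}
$$

where the residuals $f_e$ are polynomials of degree at most $\nu\ge1$, and $\alpha_e,\beta_e>0$. This includes robust regression, robust phase retrieval, and RPCA with arbitrary weights and missing entries. Enumerating the possible outlier sets takes time $(m\nu)^{O(N)}$; see [14]. For linear residuals, row sampling [10, 19] first reduces $m$ to $\operatorname{poly}(N,\log m,1/\varepsilon)$.

Even then, the exponent of the enumeration is at least of order $N\log N$. This matters for RPCA, because our reduction of a tensor of side $n$ leaves order $\log n$ parameters. Enumeration would give time $n^{O(\log\log n)}$, whereas a single-exponential algorithm gives polynomial time.

We make three contributions. First, we construct a random list of supports that simulates randomized hard thresholding at every $x$. Its length does not depend on $m$. Second, we use it to approximate (1.2) within a factor $1+\varepsilon$, plus an exponentially small additive term, in time $(\nu/\varepsilon)^{O(N)}$ times a polynomial. The exponent has optimal order under the randomized Exponential Time Hypothesis. Third, we obtain the same guarantee for (1.1) in polynomial time when $\varepsilon$, the tensor order, and the rank are fixed. These are complexity results for new algorithms. They make no claim about the iteration of [18] or about practical speed.

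Section 2 presents the algorithms and the main theorems. Section 3 gives the sampling estimates behind them, and Section 4 concludes. The proofs are in Appendix A.

**Notation.** We write $[m]=\{1,\dots,m\}$. Inputs are rational, and $b$ is their total bit length, including the tolerances. Algorithms may toss coins with rational bias. The symbols $\sigma_e$ denote independent uniform signs, and $C$ denotes an absolute constant.

A *spanner* of a finite family of vectors is a subfamily that represents every member with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum volume is a spanner [3].

## 2. Main results

We separate the choice of the support from the fit on its complement. For (1.2), put

$$
y_e:=\alpha_ef_e^2/\beta_e,\qquad u_e:=\min\{y_e,1\},
$$

so that $F=\sum_e\beta_eu_e$. Hard thresholding at $x$ discards term $e$ exactly when $y_e(x)>1$.

### 2.1. Candidate supports for the $S$-subproblem

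We first replace this rule by a randomized rule with polynomial odds.

**Lemma 2.1 (Randomized hard thresholding).** *Let $y\ge0$ and let $h\ge1$ be an integer. Pay $1$ with probability $y^h/(1+y^h)$, and pay $y$ otherwise. The expected payment is at most $(1+1/h)\min\{y,1\}$.*

We would like to apply this rule at a near-optimal point, which is unknown. The next theorem does so without knowing the point.

**Theorem 2.2 (Support lists).** *Let $g_1,\dots,g_m$ be polynomials of degree at most $\Delta$ that are nonnegative on $\mathbb R^N$. For $x\in\mathbb R^N$, let $H_x\subseteq[m]$ contain each $e$ independently with probability $g_e(x)/(1+g_e(x))$. For each integer $L\ge1$, there is a random family $\mathcal L$ of sets of size at most $L$, containing the empty set, with*

$$
|\mathcal L|\le B(N,\Delta,L):=(L+1)\binom{N+\Delta L}{N},
$$

*such that, for every $x$ and every nonnegative set function $\Lambda$,*

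$$
\mathbb E\big[\Lambda(H_x)\,\mathbf 1_{|H_x|\le L}\big]\ \le\ \mathbb E\max_{H\in\mathcal L}\Lambda(H). \tag{2.1}
$$

*The distribution of $\mathcal L$ depends on neither $x$ nor $\Lambda$. For rational polynomials, $\mathcal L$ can be drawn in time polynomial in $B(N,\Delta,L)$ and $b$.*

**Remark 2.3 (Interpretation of the list).** Take $\Lambda$ to be an indicator. If $H_x$ is a good support of size at most $L$ with probability $9/10$, then $\mathcal L$ contains a good support with probability at least $9/10$. When $\Delta$ and $L/N$ are bounded, the list has length $2^{O(N)}$.

The dimension count is inspired by the bound of Rónyai, Babai, and Ganapathy on zero patterns [24]. The incremental construction resembles that of representative families [15]. Its mean-preserving pivot is the one used in the cube method of Deville and Tillé [13].

### 2.2. Global solution on a fixed support

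Once the support is fixed, the objective is a single polynomial. We use the following standard results from real algebraic geometry.

- **(R1)** Let $P\ge0$ be a rational polynomial in $N$ variables, of degree at most $\Delta$, where $\Delta\ge2$. Given $\zeta>0$, one can find a rational $x$ with $P(x)\le\inf P+\zeta$ in time $\Delta^{O(N)}\operatorname{poly}(b)$. This combines bisection with the decision procedure, the radius bound, and the approximation of solutions for $P(x)\le c$ [5, 22, 23].
- **(R2)** If $s\ge N$, then $s$ real polynomials of degree at most $\Delta$ in $N$ variables realize at most $(Cs\Delta/N)^N$ sign patterns [29, 5]. For rational coefficients, these patterns can be listed in time $(2s\Delta)^{O(N)}\operatorname{poly}(b)$ [5, Chapter 13].
- **(R3)** Consider an existential formula with at most $k$ variables in total and at most $k$ real polynomial conditions of bounded degree. It is equivalent to a Boolean combination of sign conditions on $2^{\operatorname{poly}(k)}$ polynomials of degree $2^{\operatorname{poly}(k)}$ in its free variables [22].

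### 2.3. The support-list algorithm

A good solution may discard far more than $N$ terms. We therefore first thin the sum, so that only about $N\varepsilon^{-2}\log(\nu/\varepsilon)$ discarded terms survive. Many other terms may survive, but they do not affect the length of the list.

For a sufficiently large absolute integer $C_0$, set

$$
\gamma=\varepsilon/8,\qquad h=\lceil400/\gamma\rceil,\qquad \ell=C_0N\lceil\gamma^{-2}\rceil\lceil\log_2(\nu/\gamma)\rceil. \tag{2.2}
$$

**Algorithm 1 (Support-list minimization).** The input is an instance of (1.2) and tolerances $\varepsilon,\eta$. For $M=\eta/4,\eta/2,\eta,\dots$, up to the first value that is at least $\sum_e\beta_e$, do the following.

1. Put $a_e=\ell\beta_e/M$. If $a_e\ge1$, set $\hat a_e=a_e$. Otherwise draw $\hat a_e\in\{0,1\}$ with mean $a_e$, independently for each $e$.
2. Draw the list $\mathcal L$ of Theorem 2.2 for the polynomials $g_e=y_e^h$ with $\hat a_e>0$, and for $L=2\ell$.
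3. For each $H\in\mathcal L$, use (R1) to minimize, within additive error $\gamma\ell$, the polynomial
$$
P_H(x):=\sum_{e\in H}\hat a_e+\sum_{e\notin H}\hat a_ey_e(x).
$$

Return the computed point with the smallest value of $F$.

**Theorem 2.4 (Near-global optimality for polynomial models).** *For every rational instance of (1.2), every $\varepsilon\in(0,1/2]$, and every $\eta>0$, Algorithm 1 runs in time $(\nu/\varepsilon)^{O(N)}\operatorname{poly}(b)$. With probability at least $2/3$, it returns a rational point $\hat x$ with*

$$
F(\hat x)\le(1+\varepsilon)\inf F+\eta .
$$

The tolerance $\eta$ enters the running time only through its bit length.

**Proposition 2.5 (Optimality of the exponent).** *Under the randomized Exponential Time Hypothesis, the guarantee of Theorem 2.4 cannot be achieved in time $g(N)(1/\varepsilon)^{o(N)}\operatorname{poly}(b)$ for any computable $g$, even when $\nu=2$.*

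### 2.4. Robust tensor PCA

Fix an order $d\ge2$. Let $D\in\mathbb Q^{n_1\times\cdots\times n_d}$ and $n=\max\{2,n_1,\dots,n_d\}$.

**Definition 2.6 (Rank-$p$ format).** Let $\mathcal A$ be a rational affine subspace of $(\mathbb R^p)^{\otimes d}$. Its format $\mathcal M$ is the set of tensors

$$
Z_{i_1\dots i_d}=\sum_{s_1,\dots,s_d\in[p]}\mathcal C_{s_1\dots s_d}\prod_{\mu=1}^dU_\mu(i_\mu,s_\mu),\qquad \mathcal C\in\mathcal A,\quad U_\mu\in\mathbb R^{n_\mu\times p}.
$$

If $\mathcal A$ consists of the unit diagonal tensor, then $\mathcal M$ is the set of tensors of CP rank at most $p$. If $\mathcal A$ is the whole space, the constraint is that all Tucker ranks are at most $p$. Tensor-train rank at most $r$ is obtained with $p=r^2$ and the core that computes the $(1,1)$ entry of a product of $d$ matrices of size $r\times r$.

We allow any loss given as a finite sum

$$
\psi(t)=\sum_s\min\{\alpha_st^2,\beta_s\},\qquad \alpha_s,\beta_s>0. \tag{2.3}
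$$

Given nonnegative weights $w_\mu$ on $[n_\mu]$, define

$$
F_\mu(Z)=\sum_{\mathbf i}w_1(i_1)\cdots w_\mu(i_\mu)\,\psi(D_{\mathbf i}-Z_{\mathbf i}),\qquad 0\le\mu\le d.
$$

Thus $F_0$ is the unweighted objective.

**Algorithm 2 (Robust tensor PCA).** Put $\varepsilon'=\varepsilon/(8d)$. Repeat the following steps $3n^{3d}$ times, and return the tensor with the smallest value of $F_0$.

1. For $\mu=1,\dots,d$, draw sparse weights $w_\mu$ by applying Proposition 3.5, with accuracy $\varepsilon'$, to the mode-$\mu$ slices in $F_{\mu-1}$.
2. Run Algorithm 1 on $F_d$ with tolerances $\varepsilon'$ and $\eta/2$. The variables are the core and the factor rows of positive weight. Set the other rows to zero.
3. For $\mu=d,\dots,1$, minimize $F_{\mu-1}$ exactly over $U_\mu$.

**Theorem 2.7 (Approximation scheme for robust tensor PCA).** *Fix the order $d$. Let $D$ be any rational tensor, $\mathcal M$ a rank-$p$ format, and $\psi$ a loss of the form (2.3). For $\varepsilon\in(0,1/2]$ and $\eta>0$, Algorithm 2 runs in time $n^{\operatorname{poly}(p/\varepsilon)}\operatorname{poly}(b)$. With probability at least $2/3$, it returns a rational $Z\in\mathcal M$ with*

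$$
F_0(Z)\le(1+\varepsilon)\inf_{\mathcal M}F_0+\eta .
$$

*In particular, take $\psi(t)=\min\{t^2/2,\lambda\}$, and obtain $S$ by hard thresholding $D-Z$ at level $\sqrt{2\lambda}$. Then $(Z,S)$ satisfies the same guarantee for (1.1).*

**Corollary 2.8 (Recovery without incoherence).** *Fix $d$ and $p$. Suppose that $D=Z^*+S^*+E^*$, where $Z^*\in\mathcal M$, $\|S^*\|_0\le s$, and $\|E^*\|_F\le\rho$, with $s\ge1$ and $\rho>0$ given. In polynomial time and with probability at least $2/3$, one can find $Z\in\mathcal M$ such that $Z-Z^*$ has Frobenius norm at most $3\rho$ outside a set of at most $4s$ entries.*

**Remark 2.9 (The additive term and the class of losses).** The term $\eta$ cannot be omitted. There are rational tensors of CP rank three that are limits of tensors of rank two [12]. For these tensors and $p=2$, the infimum is zero and is not attained.

The class (2.3) consists of the concave, piecewise linear, eventually constant functions of $t^2$ that vanish at zero. It contains capped interpolants of the Huber, Cauchy, Geman–McClure, and Tukey biweight losses, since these are concave in $t^2$; compare [6].

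## 3. Approximation analysis

Two sampling estimates are needed. One justifies the thinning in Algorithm 1, and the other justifies the reduction in Algorithm 2.

### 3.1. Thinning the residuals

A direct count of sign patterns would add a logarithmic factor to $\ell$, and the list would no longer have single-exponential length. Support lists remove this factor.

**Lemma 3.1 (Rademacher bound at bounded cost).** *Let $y_1,\dots,y_m$ be nonnegative polynomials of degree at most $\Delta$ in $N$ variables, and let $u_e=\min\{y_e,1\}$. For all integers $K,h\ge1$,*

$$
\mathbb E\sup_{x:\ \sum_eu_e(x)\le K}\ \sum_e\sigma_eu_e(x)\ \le\ \frac Kh+2\sqrt K+\sqrt{4K\log B(N,\Delta h,2K)}.
$$

**Lemma 3.2 (Uniform lower bound after thinning).** *In any round of Algorithm 1, let $G=\sum_ea_eu_e$ and $\hat G=\sum_e\hat a_eu_e$. With probability at least $9/10$,*

$$
\hat G(x)\ge\min\{G(x),2\ell\}-\gamma\ell\qquad\text{for all }x\in\mathbb R^N.
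$$

### 3.2. Sampling the slices

Let $A_1,\dots,A_n\in\mathbb Q^m$. For a linear subspace $W\subseteq\mathbb R^m$, define

$$
\phi_i(t)=\min\{\alpha_it^2,\beta_i\},\qquad \Phi(v)=\sum_{i=1}^m\phi_i(v_i),\qquad c_j(W)=\min_{v\in W}\Phi(A_j-v).
$$

The minimum is attained, because it is the least value among finitely many linear least squares problems. Each $\sqrt{\phi_i}$ is even, subadditive, and nondecreasing in $|t|$. Hence

$$
\sqrt{\Phi\Big(\sum_s\kappa_sv_s\Big)}\le\sum_s\sqrt{\Phi(v_s)}\qquad\text{whenever all }|\kappa_s|\le1, \tag{3.1}
$$

and the same inequality holds for each $\phi_i$.

If $W$ is spanned by $p$ rational vectors, a rational minimizer for $c_j(W)$ can be found in time $(2m)^{O(p)}\operatorname{poly}(b)$. One lists the patterns of truncated coordinates by (R2) and solves one least squares problem for each. We call this *exact regression*.

The next lemma combines the halving used in column selection [9, 26] with the peeling used in sensitivity bounds [28].

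**Lemma 3.3 (Stratification).** *In time $(2mn)^{O(p)}\operatorname{poly}(b)$, one can partition $[n]$ into sets $J_0,\dots,J_T$, with $|J_0|<8p$ and $T\le\log_{4/3}n$, and find numbers $\tau_t$ and vectors $z_j$ with the following properties.*

*(i) For each $t\ge1$, the vectors $z_j$ with $j\in J_t$ span a space of dimension at most $p$ and satisfy $\Phi(A_j-z_j)\le\tau_t$.*

*(ii) Put $\omega_t(W)=\max\{\tau_t,\max_{j\in J_t}c_j(W)\}$. For every $W$ of dimension at most $p$,*

$$
\sum_{t\ge1}|J_t|\,\omega_t(W)\le1200\,p^5\sum_{j=1}^nc_j(W).
$$

**Lemma 3.4 (Sampling within a stratum).** *For $\delta\in(0,1)$, there is $q=\operatorname{poly}(p/\delta)$, independent of $m$ and $n$, with the following property. Fix $t\ge1$, and draw $j_1,\dots,j_q$ independently and uniformly from $J_t$. With probability at least $1/2$, every $W$ of dimension at most $p$ satisfies*

$$
\Big|\frac1q\sum_{s=1}^qc_{j_s}(W)-\frac1{|J_t|}\sum_{j\in J_t}c_j(W)\Big|\le\delta\,\omega_t(W).
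$$

**Proposition 3.5 (Logarithmically many slices).** *Let $\varepsilon'\in(0,1)$. In time $(2mn)^{O(p)}\operatorname{poly}(b,1/\varepsilon')$, one can draw nonnegative rational weights $w$ with at most $\operatorname{poly}(p/\varepsilon')\log(2n)$ nonzero entries such that, with probability at least $n^{-3}$,*

$$
(1-\varepsilon')\sum_jc_j(W)\le\sum_jw(j)c_j(W)\le(1+\varepsilon')\sum_jc_j(W)
$$

*for every $W$ of dimension at most $p$.*

**Remark 3.6 (Summary of the analysis).** Reducing the number of variables and then calling an algebraic solver is a known strategy [21, 25]. Here the reduction leaves $O(\log n)$ variables at fixed $d,p,\varepsilon$. Lemma 3.2 then leaves $O(\log n)$ outliers, and Theorem 2.2 leaves polynomially many supports. Each support is processed in polynomial time by (R1).

## 4. Conclusion

Without an amplitude bound, $\ell_0$-penalized fitting of a polynomial model admits a randomized approximation scheme that is single-exponential in the number of parameters. As a consequence, robust tensor PCA at fixed order and rank can be solved in randomized polynomial time within any fixed factor $1+\varepsilon$. Both guarantees carry an exponentially small additive term and hold for all rational data.

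Two questions are left open. The exponent of $n$ in Theorem 2.7 depends on $p$ and $\varepsilon$, and we do not know whether this can be avoided for $d\ge3$. Also, our algorithms do not control $\|S\|_\infty$. A finite box produces a loss outside the class (2.3), and our proofs do not cover it.

## Appendix A. Proofs

We use symmetrization and two standard inequalities [27, Sections 2.2 and 2.3, Theorems 2.6.7 and 2.14.1].

- **(E1)** For a finite set $V$ of vectors, $\mathbb E\max_{v\in V}\sum_e\sigma_ev_e\le\max_{v\in V}\|v\|_2\sqrt{2\log|V|}$.
- **(E2)** Suppose a class of functions on a finite probability space has VC-subgraph dimension at most $v\ge1$ and envelope $\bar f$. For $k$ independent samples, the expected largest deviation of the empirical mean from the mean is at most $C\sqrt{v/k}\,(\mathbb E\bar f^2)^{1/2}$.

### Proof of Lemma 2.1

The expected payment is $(y+y^h)/(1+y^h)$. If $y\le1$, it exceeds $y$ by at most $y\cdot y^{h-1}(1-y)\le y/h$. If $y\ge1$, it exceeds $1$ by $(y-1)/(1+y^h)$, which is at most $1/h$ by Bernoulli's inequality. ∎

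### Proof of Theorem 2.2

Discard the indices for which $g_e$ is identically zero. Then each $g_H:=\prod_{e\in H}g_e$ is a nonzero, nonnegative polynomial.

For $i=0,\dots,m$, we construct random weights $w_i(H)\ge0$ on the sets $H\subseteq[i]$ with $|H|\le L$. They have three properties.

(a) For each $j\le L$, the following polynomial identity always holds:
$$
\sum_{H\subseteq[i],\,|H|=j}w_i(H)g_H=\sum_{H\subseteq[i],\,|H|=j}g_H .
$$

(b) For every $H$, we have $\mathbb Ew_i(H)=1$.

(c) For each $j$, the polynomials $g_H$ indexed by the sets of size $j$ and positive weight are linearly independent.

Start with $w_0(\varnothing)=1$. At stage $i$, first put $w(H)=w_{i-1}(H\setminus\{i\})$. These weights satisfy (b). They also satisfy (a), as one sees by separating the sets that contain $i$.

To restore (c), fix $j$. Insert the sets of size $j$ and positive weight, one at a time, into a working family. If an insertion creates a dependence $\sum_Hz_Hg_H=0$, then $z$ is unique up to scaling. It has entries of both signs, because the $g_H$ are nonzero and nonnegative.

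Let $t_+,t_->0$ be maximal such that $w+t_+z\ge0$ and $w-t_-z\ge0$. Replace $w$ by $w+t_+z$ with probability $t_-/(t_++t_-)$, and by $w-t_-z$ otherwise. This step preserves (a). It has conditional mean zero, so it preserves (b). It makes a weight in the support of $z$ vanish, and deleting the sets of weight zero restores independence. After all insertions we have $w_i$.

Let $\mathcal L$ be the support of $w_m$. It contains $\varnothing$. Its polynomials have degree at most $\Delta L$, so (c) gives the bound on $|\mathcal L|$.

For any $x$, we have
$$
\mathbb P(H_x=H)=\frac{g_H(x)}{\prod_e(1+g_e(x))}.
$$
By (b), the left side of (2.1) equals
$$
\mathbb E\sum_{H\in\mathcal L}w_m(H)\,\mathbb P(H_x=H)\,\Lambda(H).
$$
By (a), the coefficients $w_m(H)\mathbb P(H_x=H)$ sum to $\mathbb P(|H_x|\le L)\le1$ in every outcome. This proves (2.1).

It remains to bound the bit lengths. Only positive weights are stored, and there are at most $2B(N,\Delta,L)$ of them. At the end of a stage, they form the unique solution of the linear system (a) on their support. The right side of that system does not depend on earlier random choices, so Cramer's rule gives a polynomial bound that does not accumulate over the stages. Within a stage, the working weights after each insertion likewise solve a system of full column rank. Its right side is a partial sum formed with the weights of the previous stage, so their lengths are polynomial too. ∎

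### Proof of Lemma 3.1

Apply Theorem 2.2 with $L=2K$ and $g_e=y_e+y_e^2+\cdots+y_e^h$. The inclusion probability $\pi_e=g_e/(1+g_e)$ satisfies
$$
\frac h{h+1}u_e\le\pi_e\le u_e .
$$
For $y_e\ge1$, this follows from $g_e\ge h$. For $y_e\le1$, it follows from
$$
\pi_e=y_e\,\frac{1+\cdots+y_e^{h-1}}{1+\cdots+y_e^h}.
$$

Fix the signs and a point $x$ with $\sum_eu_e(x)\le K$. Write $\sigma(H)=\sum_{e\in H}\sigma_e$. Then
$$
\sum_e\sigma_eu_e(x)\le K/h+\mathbb E\,\sigma(H_x).
$$
The mean and variance of $|H_x|$ are at most $K$. On the event $|H_x|>2K$, we have
$$
\sigma(H_x)\le|H_x|\le2\big(|H_x|-\mathbb E|H_x|\big).
$$
This event therefore contributes at most $2\sqrt K$.

On the complementary event, use (2.1) with $\Lambda(H)=\max\{\sigma(H),0\}$. Since $\varnothing\in\mathcal L$, the contribution is at most $\mathbb E_{\mathcal L}\max_{H\in\mathcal L}\sigma(H)$, which does not depend on $x$. Take the supremum over $x$, average over the signs, and apply (E1). ∎

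### Proof of Lemma 3.2

Introduce one more variable $s$. For $z=(x,s)$, put $u_e(z)=\min\{s^2y_e(x),1\}$, and extend $G$ and $\hat G$ accordingly. It suffices to prove that
$$
G(z)-\hat G(z)\le\gamma\ell\qquad\text{whenever }G(z)\le2\ell. \tag{A.1}
$$
Indeed, if $G(x,1)>2\ell$, then $G(x,s)=2\ell$ for some $s\in(0,1)$, and $\hat G(x,1)\ge\hat G(x,s)$.

Let $\hat a'$ be an independent copy of $\hat a$, with associated function $\hat G'$. If $G(z)\le2\ell$, then $\hat G'(z)$ has mean $G(z)$ and variance at most $2\ell$. By Chebyshev's inequality, it is within $\gamma\ell/2$ of $G(z)$ with probability at least $1/2$. Hence the probability that (A.1) fails is at most twice the probability that some $z$ satisfies
$$
\hat G'(z)-\hat G(z)\ge\gamma\ell/2,\qquad \hat G'(z)+\hat G(z)\le5\ell .
$$

Condition on the set $E=\{e:\hat a_e\ne\hat a'_e\}$. The differences $\sigma_e=\hat a'_e-\hat a_e$, for $e\in E$, are independent uniform signs. A point $z$ as above satisfies
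$$
\sum_{e\in E}\sigma_eu_e(z)\ge\gamma\ell/2,\qquad\sum_{e\in E}u_e(z)\le5\ell .
$$
Apply Lemma 3.1 to the terms in $E$, with $K=5\ell$. The supremum there is nonnegative, because $s=0$ is allowed. Markov's inequality bounds the failure probability by
$$
\frac4{\gamma\ell}\Big(\frac{5\ell}h+2\sqrt{5\ell}+\sqrt{20\ell\log B}\Big),\qquad B=B\big(N+1,(2\nu+2)h,10\ell\big).
$$
The first term is at most $1/20$. The inequality $\binom{N+r}{N}\le(\mathrm e(1+r/N))^N$ and (2.2) give $\log B=O(N\log(C_0\nu/\gamma))$. The other two terms are thus $O(\sqrt{(\log C_0)/C_0})$, and their sum is at most $1/20$ for large $C_0$. ∎

### Proof of Theorem 2.4

Fix $x^*$ with $F(x^*)\le\inf F+\eta/4$. Consider the first round in which $M\ge F(x^*)$. In that round,
$$
M\le2F(x^*)+\eta/4,\qquad G=\ell F/M,\qquad G(x^*)\le\ell .
$$
By Chebyshev's inequality, with probability at least $9/10$,
$$
\hat G(x^*)\le G(x^*)+\gamma\ell. \tag{A.2}
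$$

Fix weights for which (A.2) holds. For every $H$ and $x$, we have $P_H(x)\ge\hat G(x)$. By Lemma 2.1, the nonnegative random variable $P_{H_{x^*}}(x^*)-\hat G(x^*)$ has mean at most $2\ell/h\le\gamma\ell/10$. So, with probability at least $9/10$, the set $H=H_{x^*}$ satisfies
$$
P_H(x^*)\le G(x^*)+2\gamma\ell. \tag{A.3}
$$
Every surviving weight is at least one, so (A.3) forces $|H|\le2\ell$. By (2.1), the list contains a set satisfying (A.3) with probability at least $9/10$.

Thus, with probability at least $7/10$, such a set is listed and the conclusion of Lemma 3.2 holds. The point $x$ computed for this set satisfies
$$
\min\{G(x),2\ell\}\le P_H(x)+\gamma\ell\le G(x^*)+4\gamma\ell<2\ell .
$$
The minimum on the left is therefore $G(x)$, and
$$
F(x)\le F(x^*)+4\gamma M\le(1+\varepsilon)F(x^*)+\gamma\eta\le(1+\varepsilon)\inf F+\eta .
$$

There are $\operatorname{poly}(b)$ rounds. Each list has length at most
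$$
(2\ell+1)\big(\mathrm e(1+4\nu h\ell/N)\big)^N=(\nu/\varepsilon)^{O(N)}.
$$
Each $P_H$ has degree at most $2\nu$. Theorem 2.2 and (R1) now give the running time. ∎

### Proof of Proposition 2.5

Take a graph on $[n]$ with at least one edge. For all $i<j$ in $[N]$ and all ordered pairs $(v,v')$ of adjacent vertices, include the term
$$
\min\{16f^2,1\},\qquad f=(x_i-v)^2+(x_j-v')^2 .
$$
There are $m\le N^2n^2$ terms.

A term is below one only if $|x_i-v|<1/2$ and $|x_j-v'|<1/2$. So at most one term for each pair $(i,j)$ is below one. If every pair has such a term, then the nearest integers to $x_1,\dots,x_N$ form a clique. Hence $\inf F=m-\binom N2$ if the graph has an $N$-clique, and $\inf F\ge m-\binom N2+1$ otherwise.

The tolerances $\varepsilon=1/(4m)$ and $\eta=1/4$ separate these cases. The supposed algorithm would therefore decide $N$-Clique in time $g'(N)n^{o(N)}$ for a computable $g'$. This contradicts the hypothesis by [8]. ∎

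### Proof of Lemma 3.3

*Construction.* Start with $R=[n]$. At step $t$, put $n_t=|R|$. If $n_t<8p$, set $J_0=R$ and stop.

Otherwise, consider all subspaces $V$ spanned by at most $p$ of the vectors $A_j$ with $j\in R$. Choose one that minimizes the $\lceil n_t/2\rceil$-th smallest of the numbers $c_j(V)$, $j\in R$. Call this value $\tau_t$. Take $\lceil n_t/2\rceil$ indices with $c_j(V)\le\tau_t$, and let $z_j\in V$ be their best fits.

From these indices, remove $k_t=\lfloor n_t/(4p)\rfloor$ successive layers. Each layer has exactly $p$ indices and contains a spanner of the fits present just before its removal. The indices left over form $J_t$. Delete only $J_t$ from $R$, and continue.

We have $|J_t|\ge n_t/4$, so $n_{t+1}\le3n_t/4$ and $T\le\log_{4/3}n$. Enumeration and exact regression give the running time. Property (i) holds by construction.

*Proof of (ii).* Fix $W$, with best fits $v_j\in W$. Sort all $n$ costs $c_j(W)$ as $c^{(1)}\ge c^{(2)}\ge\cdots$. Fix $t$ and put $c=c^{(k_t)}$. Fewer than $k_t$ indices have cost greater than $c$.

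In particular, at least $\lceil n_t/2\rceil$ indices in $R$ have cost at most $c$. Take a spanner of their fits, and write $v_j=\sum_s\kappa_sv_s$. By (3.1),
$$
\Phi\Big(A_j-\sum_s\kappa_sA_s\Big)\le(p+1)^2c
$$
for each of these indices. The choice of $V$ therefore gives $\tau_t\le(p+1)^2c$.

Also, in one of the $k_t$ layers every index has cost at most $c$. For $j\in J_t$, write $z_j=\sum_s\kappa_sz_s$ over that layer, using the fits from step $t$. Then
$$
A_j-\sum_s\kappa_sv_s=(A_j-z_j)+\sum_s\kappa_s(z_s-A_s)+\sum_s\kappa_s(A_s-v_s).
$$
By (3.1), $\sqrt{c_j(W)}\le(p+1)\sqrt{\tau_t}+p\sqrt c\le5p^2\sqrt c$. Thus $\omega_t(W)\le25p^4c^{(k_t)}$.

Since $|J_t|\le n_t\le8pk_t$, we obtain
$$
|J_t|\,\omega_t(W)\le200\,p^5k_tc^{(k_t)}\le400\,p^5\sum_{k_t/2<i\le k_t}c^{(i)} .
$$
A given $i$ occurs on the right only if $4pi\le n_t<8pi$. This holds for at most three values of $t$. Summing over $t$ proves (ii). ∎

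### Proof of Lemma 3.4

Drop the subscript $t$. Write $r_j=A_j-z_j$, with coordinates $r_{ij}$. Write $z_j=V\zeta_j$, where $V$ is a fixed $m\times p$ matrix. Subspaces with $\omega(W)=0$ satisfy the claim trivially. The others define a class
$$
\mathcal F=\{\,j\mapsto c_j(W)/\omega(W)\,\}
$$
of functions from $J$ to $[0,1]$.

Put $\theta=\delta/24$. Fix a multiset $Q$ of $q$ indices, and let $\operatorname{avg}_j$ denote the average over $Q$. We shall show that $\mathcal F$ has a $3\theta$-cover $\mathcal P$ in the norm $\operatorname{avg}_j|\cdot|$, with
$$
\log|\mathcal P|\le\operatorname{poly}(p/\theta)\log(2q). \tag{A.4}
$$
Given (A.4), symmetrization and (E1) bound the expected largest deviation over $\mathcal F$ by
$$
6\theta+2\sqrt{\operatorname{poly}(p/\theta)\log(2q)/q}.
$$
This is at most $\delta/2$ for some $q=\operatorname{poly}(p/\delta)$, and Markov's inequality proves the lemma.

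*Step 1: bounded coordinates.* Fix $W$, write $\omega=\omega(W)$, and let $v_j\in W$ be best fits. The vectors $v_j-z_j$ span a space of dimension at most $2p$. By (3.1), they satisfy $\Phi(v_j-z_j)\le4\omega$. Let the columns of $Y\in\mathbb R^{m\times2p}$ be a spanner of these vectors, padded with zeros. Then
$$
c_j(W)=\min_{\kappa\in K_j}\Phi(r_j-Y\kappa),\qquad K_j=\{\kappa\in[-1,1]^{2p}:V\zeta_j+Y\kappa\in W\}.
$$
The condition $V\zeta_j+Y\kappa\in W$ can be written as $\Gamma(\zeta_j,\kappa)=0$, where $\Gamma$ is a $3p\times3p$ matrix that does not depend on $j$.

Put $e_i=2p\sum_s\phi_i(Y_{is})$. By (3.1) and the Cauchy–Schwarz inequality, every $\kappa$ in the cube satisfies
$$
\phi_i((Y\kappa)_i)\le e_i,\qquad \sum_ie_i\le16p^2\omega .
$$
Define the cross terms
$$
\chi_{ij}(\kappa)=\phi_i\big(r_{ij}-(Y\kappa)_i\big)-\phi_i(r_{ij})-\phi_i\big((Y\kappa)_i\big).
$$
The triangle inequality for $\sqrt{\phi_i}$, used in both directions, gives $|\chi_{ij}(\kappa)|\le2\sqrt{e_i\phi_i(r_{ij})}$. Moreover,
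$$
\Phi(r_j-Y\kappa)=\Phi(r_j)+\Phi(Y\kappa)+\sum_i\chi_{ij}(\kappa). \tag{A.5}
$$
We keep the first term exactly, as is done in active regression [19], and sample the other two.

*Step 2: sampling coordinates.* For fixed $i$ and $j$, a comparison of $\phi_i((Y\kappa)_i)$ or $\chi_{ij}(\kappa)$ with a constant is decided by the signs of boundedly many quadratics in $\kappa$. By (R2), the corresponding classes of functions of $i$, indexed by $\kappa$, have VC-subgraph dimension $O(p)$. This remains true after division by sampling probabilities.

For the middle term of (A.5), sample $k$ coordinates with probabilities proportional to $e_i$. By (E2), some outcome gives a function
$$
\widetilde\Phi(\kappa)=\sum_{s=1}^k\min\{\langle Y'_s,\kappa\rangle^2,\beta'_s\}
$$
that is uniformly within $16Cp^2\sqrt{p/k}\,\omega$ of $\Phi(Y\kappa)$ on the cube. If all $e_i$ vanish, take $\widetilde\Phi=0$.

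For the last term, let $\pi_i$ be the probability distribution proportional to $\operatorname{avg}_j\phi_i(r_{ij})$. Choose it uniform if all these numbers vanish. **This distribution does not depend on $W$.** It satisfies $\operatorname{avg}_j\phi_i(r_{ij})\le\omega\pi_i$. Coordinates with $\pi_i=0$ have $\chi_{ij}=0$ for all $j\in Q$.

The squared envelope of $\chi_{ij}/\pi_i$, averaged over $i\sim\pi$ and over $j\in Q$, is at most
$$
\operatorname{avg}_j\sum_{i:\pi_i>0}\frac{4e_i\phi_i(r_{ij})}{\pi_i}\le64p^2\omega^2 .
$$
Draw $i_1,\dots,i_k$ independently from $\pi$, and set
$$
\tilde c_j=\frac1\omega\Big[\Phi(r_j)+\min_{\kappa\in K_j}\Big(\widetilde\Phi(\kappa)+\frac1k\sum_{s=1}^k\frac{\chi_{i_sj}(\kappa)}{\pi_{i_s}}\Big)\Big].
$$
Apply (E2) for each $j$, and then Jensen's inequality. This gives
$$
\mathbb E\operatorname{avg}_j\big|\tilde c_j-c_j(W)/\omega\big|=O\big(p^{5/2}/\sqrt k\big).
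$$
Take $k$ to be a sufficiently large constant multiple of $p^5/\theta^2$. Then, for each fixed $W$, with probability at least $1/2$,
$$
\operatorname{avg}_j\big|\tilde c_j-c_j(W)/\omega\big|\le\theta. \tag{A.6}
$$
Clipping $\tilde c_j$ to $[0,1]$ preserves (A.6).

*Step 3: counting.* Fix $i_1,\dots,i_k$. The vector $(\tilde c_j)_{j\in Q}$ depends on $W$ only through $O(pk)$ real parameters. These are $\omega$, $\Gamma$, the $Y'_s$ and $\beta'_s$, and rows $i_1,\dots,i_k$ of $Y$.

For fixed $j$ and $c$, the statement $\tilde c_j\le c$ is an existential formula in these parameters. Its quantified variables are $\kappa$ and one variable for each of the $O(k)$ truncated squares. It has $O(k)$ polynomial conditions of bounded degree.

Let $j$ range over $Q$, and let $c$ range over $0,\theta,\dots,\lceil1/\theta\rceil\theta$. By (R3) and (R2), these statements have at most
$$
\Pi=\exp\big(\operatorname{poly}(p/\theta)\log(2q)\big)
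$$
joint truth patterns. Two vectors with the same pattern differ, after clipping, by at most $\theta$ in each coordinate.

Now take a finite subset of $\mathcal F$ whose pairwise distances exceed $3\theta$. Since $\pi$ is common to all its members, some choice of $i_1,\dots,i_k$ makes (A.6) hold for at least half of them. Those members have distinct truth patterns, by the triangle inequality. The subset therefore has at most $2\Pi$ members. A maximal such subset is a $3\theta$-cover, which proves (A.4). ∎

### Proof of Proposition 3.5

Put $\delta=\varepsilon'/(1200p^5)$. Give weight one to each index in $J_0$. For each $t\ge1$, draw $q$ indices as in Lemma 3.4, and give each draw weight $|J_t|/q$.

All strata succeed with probability at least $2^{-T}\ge n^{-3}$. On that event, Lemma 3.3(ii) bounds the total error, for every $W$, by
$$
\delta\sum_{t\ge1}|J_t|\,\omega_t(W)\le\varepsilon'\sum_jc_j(W).
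$$
At most $8p+qT$ weights are nonzero. ∎

### Proof of Theorem 2.7

We first describe the unfolding in Step 1. Suppose that $w_1,\dots,w_{\mu-1}$ have been chosen. For $j\in[n_\mu]$, let $A_j$ list the entries of $D$ with $i_\mu=j$ that have positive weight in $F_{\mu-1}$. Repeat each entry once for every term of (2.3), and absorb its weight into that term's $\alpha$ and $\beta$. The resulting function $\Phi$ is the same for all $j$, so Section 3.2 applies.

Fix the core and all factors except $U_\mu$. The corresponding slice of $Z$ is a linear function of row $j$ of $U_\mu$. This linear map does not depend on $j$, and its range $W$ has dimension at most $p$. The rows of $U_\mu$ are unconstrained, so
$$
\min_{U_\mu}F_{\mu-1}=\sum_jc_j(W),\qquad \min_{U_\mu}F_\mu=\sum_jw_\mu(j)c_j(W).
$$

Suppose that the conclusion of Proposition 3.5 holds in every mode. This has probability at least $n^{-3d}$. Since the conclusion holds for all $W$, it has two consequences. First,
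$$
\inf F_\mu\le(1+\varepsilon')\inf F_{\mu-1}.
$$
Second, for any $Z\in\mathcal M$, minimizing $F_{\mu-1}$ over $U_\mu$ gives $Z'\in\mathcal M$ with
$$
F_{\mu-1}(Z')\le F_\mu(Z)/(1-\varepsilon').
$$

The function $F_d$ is an instance of (1.2), with $\nu=d+1$ and
$$
N\le p^d+dp\operatorname{poly}(p/\varepsilon')\log(2n).
$$
By Theorem 2.4, Step 2 succeeds with probability at least $2/3$. In that case, the tensor produced by Step 3 satisfies
$$
F_0(Z)\le(1-\varepsilon')^{-d}\Big((1+\varepsilon')^{d+1}\inf F_0+\frac\eta2\Big)\le(1+\varepsilon)\inf F_0+\eta .
$$
Here we used $(1-\varepsilon')^{-d}(1+\varepsilon')^{d+1}\le\exp(4d\varepsilon')\le1+\varepsilon$. The probability that all $3n^{3d}$ repetitions fail is at most $\exp(-2)<1/3$.

For fixed $d$, we have $((d+1)/\varepsilon')^{O(N)}=n^{\operatorname{poly}(p/\varepsilon)}$, which bounds the cost of Step 2 up to a factor $\operatorname{poly}(b)$. Proposition 3.5 bounds the cost of Step 1. Step 3 consists of $d$ rounds of exact regressions, each of which increases the bit lengths at most polynomially. This proves the running time.

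Finally, $\min_s\{\frac12(t-s)^2+\lambda\mathbf 1_{s\ne0}\}=\min\{t^2/2,\lambda\}$, and hard thresholding attains this minimum. This gives the statement about (1.1). ∎

### Proof of Corollary 2.8

Take $\lambda=\rho^2/(2s)$. The pair $(Z^*,S^*)$ has objective value at most $\rho^2$. Apply Theorem 2.7 with $\varepsilon=1/4$ and $\eta=\rho^2/4$. The output has value at most $3\rho^2/2$, so
$$
\|S\|_0\le3s,\qquad\|D-Z-S\|_F\le\sqrt3\,\rho .
$$
Outside the supports of $S$ and $S^*$, we have $Z-Z^*=E^*-(D-Z-S)$. Its Frobenius norm there is at most $(1+\sqrt3)\rho\le3\rho$. ∎
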